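# A Short Regret Analysis of Randomized Confidence Bounds for Stochastic Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring (PM), an agent uses indirect feedback to minimize a loss that it never sees. The RandCBP strategy of Heuillet et al. (2024) shrinks the confidence bounds of CBP at random. Their main theorem gives one regret bound for hard games and one for easy games. We give a short, self-contained analysis that compares each round with the round CBP would play from the same history. It proves the hard-game bound at full strength. **The easy-game bound is false as stated**, as we show on Apple Tasting. We prove a corrected version that keeps the stated logarithmic term, adds a term that vanishes without randomization, and assumes $\alpha>2$ instead of $\alpha>1$. The threshold $2$ cannot be lowered. The same argument covers the linear contextual setting.

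## 1. Introduction

Partial monitoring (Bartók et al., 2014) models repeated decisions whose consequences are observed only indirectly. An *action* and a hidden *outcome* together determine a *loss* and a *feedback* symbol, and only the symbol is revealed. When outcomes are i.i.d., the minimax regret of a non-trivial learnable game is $\tilde\Theta(\sqrt T)$ if the game is *easy* and $\Theta(T^{2/3})$ if it is *hard* (Bartók et al., 2011).

The deterministic strategy CBP (Bartók et al., 2012) applies to both classes. Heuillet et al. (2024) obtain RandCBP by randomizing its confidence widths, as Vaswani et al. (2020) did for bandits. Theirs is the only analysis of RandCBP that we know. It splits the regret into five terms, imports two geometric lemmas, and tries to show that the randomized intervals rarely fail. However, these intervals can have width zero, and they fail often. This suggests a question: ***can RandCBP be analyzed without asking whether its own intervals hold?***

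**Contributions.** 1) We analyze RandCBP using only two properties of the randomization: it never enlarges CBP's candidate set, and it leaves CBP's choice unchanged with probability bounded below. 2) We deduce the stated hard-game bound and a corrected easy-game bound. 3) We extend the argument to the contextual strategy. 4) We give a counterexample to each stated bound that we do not prove.

## 2. Preliminaries on Partial Monitoring

### 2.1 Games and regret

A game with $N$ actions and $M$ outcomes has a known loss matrix $\mathbf L\in[0,1]^{N\times M}$, with rows $L_k$, and a known feedback matrix $\mathbf H$. At round $t$ the agent plays $I_t$ and sees $\mathbf H[I_t,J_t]$. The outcomes $J_t$ are i.i.d. with unknown law $p^\star$ in the simplex $\Delta_M$. The gap of action $k$ and the regret are
$$\delta_k=L_kp^\star-\min_iL_ip^\star,\qquad R_T=\sum_{t=1}^T\delta_{I_t}.$$
We write $\delta_{\min}$ for the smallest positive gap. If there is none, the regret is zero.

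### 2.2 Structure of the games

**Definition 2.1** (Cells and neighbors, Bartók et al., 2012). The *cell* $\mathcal C_k\subseteq\Delta_M$ is the polytope on which $k$ is optimal. The *Pareto-optimal* actions, denoted $\mathcal P$, are those with $(M-1)$-dimensional cells. Their cells cover $\Delta_M$. A pair $e=\{i,j\}\subseteq\mathcal P$ is a *neighbor pair* if its *boundary* $\mathcal C_i\cap\mathcal C_j$ has dimension $M-2$. These pairs form the set $\mathcal N$, and $N_e^+=\{k:\mathcal C_i\cap\mathcal C_j\subseteq\mathcal C_k\}$.

We fix an order within each pair and write $L_e=L_i-L_j$ and $\delta_e=L_ep^\star$.

**Definition 2.2** (Observers, Bartók et al., 2012). Suppose action $a$ can emit $\sigma_a$ symbols. Column $m$ of its *signal matrix* $S_a\in\{0,1\}^{\sigma_a\times M}$ is the one-hot encoding of $\mathbf H[a,m]$. An *observer set* $V_e$ and *observer vectors* $v_{ea}$ satisfy $L_e^\top=\sum_{a\in V_e}S_a^\top v_{ea}$. We put $W_a=\max_{e:a\in V_e}\|v_{ea}\|_\infty$, with an empty maximum equal to zero, and $W=\max_aW_a$.

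**Easy and hard games.** In both classes every neighbor pair has observers, which are fixed in advance. In easy games, $V_e=N_e^+$ for all $e$.

## 3. Towards a shorter analysis of RandCBP

### 3.1 The strategy

Set $B_t=\sqrt{\alpha\log t}$, $f(t)=\alpha^{1/3}t^{2/3}\log^{1/3}t$ and $\eta_a=W_a^{2/3}$. Each action is first played once. At a round $t>N$, let $n_a$ be the number of earlier plays of $a$, and let $\hat\pi_a$ be the empirical law of its feedback. Define
$$\hat\delta_e(t)=\sum_{a\in V_e}v_{ea}^\top\hat\pi_a,\qquad s_e(t)=\sum_{a\in V_e}\frac{\|v_{ea}\|_\infty}{\sqrt{n_a}},\qquad w_a(t)=\frac{W_a}{\sqrt{n_a}}.$$
RandCBP then proceeds as follows.

1. Draw independent multipliers $Z_{et}$, and set $\mathcal U(t)=\{e\in\mathcal N:|\hat\delta_e(t)|>Z_{et}s_e(t)\}$.
2. Form the region $D(t)=\{p\in\Delta_M:\operatorname{sign}(\hat\delta_e(t))L_ep>0\text{ for all }e\in\mathcal U(t)\}$.
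3. Let $\mathcal P(t)$ contain the Pareto-optimal actions whose cell meets $D(t)$, and $\mathcal N(t)$ the pairs whose boundary meets $D(t)$. Let $N^+(t)$ and $\mathcal V(t)$ be the unions of $N_e^+$ and of $V_e$ over $e\in\mathcal N(t)$.
4. Let $\mathcal R(t)=\{a:n_a\le\eta_af(t)\}$ be the *underplayed* actions. Play a maximizer of $w_a(t)$, with a fixed tie-breaking rule, over
$$\mathcal S(t)=\mathcal P(t)\cup N^+(t)\cup(\mathcal V(t)\cap\mathcal R(t)).$$

**Randomization procedure.** Each $Z_{et}$ takes one of $K\ge2$ equally spaced values from a constant $A\le0$ to $B_t$. The value $B_t$ has probability $\varepsilon\in(0,1]$. The other values $\rho$ share the remaining mass in proportion to $\exp(-\rho^2/2\sigma^2)$. CBP is the case $\varepsilon=1$.

**The CBP round.** A bar marks an object computed from *RandCBP's own history* with every multiplier set to $B_t$. Thus $\bar{\mathcal S}(t)$ is the candidate set CBP would form, and $\bar I_t$ is the action it would play.

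The original pseudo-code leaves the action undefined when $\mathcal S(t)$ is empty. In that case we allow any action of $\bar{\mathcal S}(t)$, or any action at all if $\bar{\mathcal S}(t)$ is also empty.

### 3.2 The guarantees

Theorem 3.1 of Heuillet et al. (2024) asserts two bounds for every $\alpha>1$. With $\mathcal V=\bigcup_eV_e$, the bound on easy games is
$$\mathbb E[R_T]\le N\Big[2\Big(1+\frac1{2\alpha-2}\Big)|\mathcal V|+1\Big]+\sum_k\delta_k+\sum_{k:\delta_k>0}\frac{4W_k^2g_k^2}{\delta_k}\alpha\log T,\tag{1}$$
and the bound on hard games is
$$\mathbb E[R_T]\le C_1N+C_2T^{2/3}\log^{1/3}T.\tag{2}$$

The constants $g_k$ are path lengths, where the pair $e$ has length $|V_e|$. For $k\in\mathcal P$, consider a region $D$ of the form in step 2 that contains $p^\star$ and meets $\mathcal C_k$. Take a shortest path from $k$ to an optimal action through pairs whose boundary meets $D$. Such a path exists by the proof of Lemma A.2, and $g_k$ is its largest length over all $D$. We put $g=\max_{k\in\mathcal P}g_k\le N^2$, and $g_k=g$ for $k\notin\mathcal P$.

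**Regret analysis.** When the deterministic intervals hold, the gap of the action played is controlled by the width of $\bar I_t$, apart from forced exploration. RandCBP plays $\bar I_t$ with probability at least
$$q=\varepsilon^{|\mathcal N|}.$$
At the price of a factor $1/q$, it therefore suffices to sum the widths of the actions actually played.

This charging step comes from analyses of Thompson sampling (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017) and RandUCB (Vaswani et al., 2020). Bounding gaps along paths of neighbors is due to Bartók et al. (2012). Heuillet et al. (2024) already use the fact that randomized widths never exceed deterministic ones. The complete proof is in Appendix A.

**Theorem 3.1.** *Run RandCBP with any $A\le0$, $K\ge2$, $\sigma>0$ and $\varepsilon\in(0,1]$.*

*(i) On hard games, (2) holds for every $\alpha>1$. The constant $C_2$ depends only on the game and $\alpha$, and $C_1$ depends only on these and $\varepsilon$.*

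*(ii) On easy games, for every $\alpha>2$,*
$$\mathbb E[R_T]\le C_0+\sum_k\delta_k+\sum_{k:\delta_k>0}\frac{4W_k^2g_k^2}{\delta_k}\alpha\log T+\Big(\frac1q-1\Big)\frac{8g^2\sum_aW_a^2}{\delta_{\min}}\alpha\log T,\tag{3}$$
*where $C_0$ depends only on the game and $\alpha$.*

**Remark 3.2.** If $\alpha>2$ and every $W_k$ is positive, then (1) itself holds once the $g_k$ are replaced by larger constants depending on the game, $\alpha$ and $\varepsilon$. Indeed, for $T\ge2$ the summand with $\delta_k=\delta_{\min}\le1$ then absorbs $C_0$ and the last term of (3). In general, no choice of the $g_k$ makes (1) true (Section 5).

## 4. The contextual setting

In linear PM with side information (Bartók & Szepesvári, 2012), the agent first sees $x_t\in\mathbb R^d$, with $\|x_t\|_2\le E$. The outcome has law $\theta x_t$, and gaps are measured under that law. Balagopalan et al. (2026) treat more general models with different strategies.

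RandCBPside$^\star$ (Heuillet et al., 2024, Algorithm 3) computes $\hat\pi_a$ by ridge regression with parameter $\lambda>0$. Let $G_a=\lambda I+\sum_{s<t:I_s=a}x_sx_s^\top$ and $y_a(t)=\|x_t\|_{G_a^{-1}}$. The strategy draws one multiplier per action and sets
$$w'_a=\sigma_a(Z_{at}+\sigma_a)y_a(t).$$
The threshold in step 1 becomes $\sum_{a\in V_e}\|v_{ea}\|_2w'_a$. Step 4 maximizes $W_aw'_a$, and $a$ is underplayed when its *pseudo-count* $y_a(t)^{-2}$ is below $\eta_af(t)$. We take $B_t=\sqrt{(d+4)\log t}$, as in their Appendix D, reading the $\log(1/t^2)$ in their statement as a sign slip.

**Regret analysis.** The elliptical potential lemma replaces the sum of widths (Appendix B).

**Theorem 4.1.** *For every $\alpha>1$ and $\varepsilon\in(0,1]$, RandCBPside$^\star$ satisfies*
$$\mathbb E[R_T]\le C_1N+C_2Nd\sqrt T\log T\quad\text{on easy games},$$
$$\mathbb E[R_T]\le C_3N+C_4\,d\,T^{2/3}\log^{4/3}T\quad\text{on hard games}.$$
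*The constants depend only on the game, $\alpha,\varepsilon,\lambda,E$ and a bound on $\|\theta\|$.*

The first bound is the one in their Theorem 4.2. The second is weaker than their stated rate $\sqrt d\,T^{2/3}\log^{1/3}T$, but the exponent $4/3$ is necessary.

## 5. Counterexamples

We use the two benchmark games of Heuillet et al. (2024), with observers chosen as in their Appendix B. Apple Tasting (AT) is easy and Label Efficient (LE) is hard:
$$\text{AT: }\mathbf L=\begin{pmatrix}1&0\\0&1\end{pmatrix},\ \mathbf H=\begin{pmatrix}\bot&\bot\\\wedge&\odot\end{pmatrix};\qquad\text{LE: }\mathbf L=\begin{pmatrix}1&1\\0&1\\1&0\end{pmatrix},\ \mathbf H=\begin{pmatrix}\bot&\odot\\\wedge&\wedge\\\wedge&\wedge\end{pmatrix}.$$
Each game has one neighbor pair and one action that reveals the outcome. That action has observer vector $\pm(1,-1)$, and the other observer vectors are zero. In particular, $W_1=0$ in AT. Whenever action 2 is optimal, the right side of (1) is therefore bounded uniformly in $T$ and $p^\star$, whatever the $g_k$.

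**Proposition 5.1.**

*(a) On AT, let $1<\alpha<2$, with any randomization. There are $p^\star$ and $c>0$ such that $\mathbb E[R_T]\ge T^c$ for all large $T$.*

*(b) On AT, take any $\alpha>1$ and any randomization with $\varepsilon<1$. Then $\mathbb E[R_T]$ is unbounded over $T$ and the $p^\star$ that make action 2 optimal. Hence (1) fails.*

*(c) On AT or LE, take $T\ge4$, $K=2$, $A=0$ and $\varepsilon=2/T$. For $p^\star=(3/4,1/4)$, we have $\mathbb E[R_T]\ge(T-3)/128$. Hence no sublinear bound is uniform in $\varepsilon$.*

*(d) On contextual LE with $d\ge2$, there is a $\theta$ such that, for every large $T$, some context sequence with $\|x_t\|_2\le\sqrt2$ gives RandCBPside$^\star$ expected regret $\Omega(T^{2/3}\log^{4/3}T)$.*

The proofs are in Appendix C.

**Where the earlier proof fails.** Appendix C.3 of Heuillet et al. (2024) considers the event that the randomized interval fails with conditional probability above $1/T$. It identifies this event with the failure of the widest interval, although failure of a narrower one can suffice. Separately, its Hoeffding exponent corresponds to summands of range $\|v_{ea}\|_\infty$, whereas the range can be twice as large. Since (a) includes $\varepsilon=1$, the condition on $\alpha$ must also be corrected in Corollary 1 of Bartók et al. (2012). UCB has an analogous threshold (Audibert et al., 2009; Salomon et al., 2011).

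## 6. Conclusion

Comparing RandCBP with CBP on a common history removes the need to control the randomized intervals. It yields the stated hard-game guarantee and a logarithmic replacement for the false easy-game guarantee. We leave open the case $\alpha=2$ and the optimal size of the last term of (3).

## A. Regret analysis of RandCBP

### A.1 Regret decomposition

Sums over $t$ run over $N<t\le T$, and $\mathbb E_t$ denotes expectation given the history before round $t$. We may assume that the $n$-th play of an action reads the $n$-th term of its own i.i.d. outcome sequence, since this does not change the law of the play.

Let $\mathcal E_t$ be the event that $|\hat\delta_e(t)-\delta_e|\le B_ts_e(t)$ for all $e\in\mathcal N$. Both $\mathcal E_t$ and the barred objects are determined before round $t$. With $F_T=\sum_t\mathbb P(\mathcal E_t^c)$,
$$\mathbb E[R_T]\le\sum_k\delta_k+F_T+\mathbb E\sum_t\delta_{I_t}\mathbf 1_{\mathcal E_t}.\tag{4}$$
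We use three lemmas, proved in Section A.4.

**Lemma A.1.** *On $\mathcal E_t$, we have $p^\star\in\bar D(t)$ and $I_t\in\bar{\mathcal S}(t)$, and $I_t=\bar I_t$ with conditional probability at least $q$. Hence, for any $u_1,\dots,u_N\ge0$ determined before round $t$,*
$$u_{\bar I_t}\mathbf 1_{\mathcal E_t}\le q^{-1}\,\mathbb E_t[u_{I_t}].\tag{5}$$

**Lemma A.2.** *On $\mathcal E_t$, every $k\in\bar{\mathcal P}(t)\cup\bar N^+(t)$ satisfies $\delta_k\le2g_kB_t\max_{a\in\bar{\mathcal V}(t)}w_a(t)$.*

**Lemma A.3.** *If $\alpha>1$, then $F_T=O(\sqrt T\log T)$. If $\alpha>2$, then $F_T\le C_0$. The constants depend only on the game and $\alpha$.*

### A.2 Bounding the regret on hard games

At most $\sum_a\eta_af(T)\le NW^{2/3}f(T)$ rounds play an underplayed action, and each costs at most $1$. In every other round where $\mathcal E_t$ holds, Lemma A.1 gives $I_t\in\bar{\mathcal P}(t)\cup\bar N^+(t)$.

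Consider $a\in\bar{\mathcal V}(t)$. If it is underplayed, it belongs to $\bar{\mathcal S}(t)$, so $w_a(t)\le w_{\bar I_t}(t)$. Otherwise $w_a(t)\le W^{2/3}/\sqrt{f(t)}$. Lemma A.2 thus gives
$$\delta_{I_t}\le2gB_t\Big(w_{\bar I_t}(t)+\frac{W^{2/3}}{\sqrt{f(t)}}\Big).\tag{6}$$
Apply (5) to the first term, and use
$$\sum_tw_{I_t}(t)\le2W\sqrt{NT},\qquad\sum_t\frac{B_t}{\sqrt{f(t)}}=\sum_t\Big(\frac{\alpha\log t}t\Big)^{1/3}\le\frac32f(T).$$
The first estimate follows from $\sum_{n\le x}n^{-1/2}\le2\sqrt x$ and Cauchy–Schwarz over the actions. Then (4) becomes
$$\mathbb E[R_T]\le N+(N+3g)W^{2/3}f(T)+F_T+\frac{4gW}q\sqrt{\alpha NT\log T}.$$
By Lemma A.3 and $g\le N^2$, the last two terms are $o(f(T))$, uniformly in $p^\star$. Their sum is therefore at most $f(T)$ plus a constant. This proves (2) with $C_2=\alpha^{1/3}\big(1+(N+3N^2)W^{2/3}\big)$. ∎

### A.3 Bounding the regret on easy games

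Here $\bar{\mathcal V}(t)=\bar N^+(t)$ and $\bar{\mathcal S}(t)=\bar{\mathcal P}(t)\cup\bar N^+(t)$. On $\mathcal E_t$, Lemmas A.1 and A.2 give
$$\delta_{I_t}\le2g_{I_t}B_T\,w_{\bar I_t}(t).\tag{7}$$

**Rounds with $I_t=\bar I_t$.** If this action is $k$ and $\delta_k>0$, then (7) gives $1\le n_k\le4W_k^2g_k^2B_T^2/\delta_k^2$. Each value of $n_k$ occurs at only one play of $k$. These rounds thus cost at most the third term of (3).

**Rounds with $I_t\ne\bar I_t$.** Put $b_a=2gB_TW_a$. Let $u_a(t)=b_a/\sqrt{n_a}$ if this quantity is at least $\delta_{\min}$, and $u_a(t)=0$ otherwise. A gap is either zero or at least $\delta_{\min}$, so (7) gives $\delta_{I_t}\le u_{\bar I_t}(t)$. By Lemma A.1,
$$\mathbb E_t\big[\delta_{I_t}\mathbf 1_{\mathcal E_t}\mathbf 1_{\{I_t\ne\bar I_t\}}\big]\le(1-q)\,u_{\bar I_t}(t)\mathbf 1_{\mathcal E_t}\le\frac{1-q}q\,\mathbb E_t[u_{I_t}(t)].$$
On every trajectory,
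$$\sum_tu_{I_t}(t)\le\sum_a\ \sum_{1\le n\le b_a^2/\delta_{\min}^2}\frac{b_a}{\sqrt n}\le\frac{2\sum_ab_a^2}{\delta_{\min}}.$$
This yields the last term of (3). Inequality (4) and Lemma A.3 supply the first two terms. ∎

### A.4 Proofs of lemmas

**Proof of Lemma A.1.** On $\mathcal E_t$, each $e\in\bar{\mathcal U}(t)$ satisfies $|\hat\delta_e|>|\hat\delta_e-\delta_e|$, so $\delta_e$ has the same strict sign as $\hat\delta_e$. Thus $p^\star\in\bar D(t)$, and $\bar{\mathcal S}(t)$ is nonempty.

Since $Z_{et}\le B_t$, we have $\mathcal U(t)\supseteq\bar{\mathcal U}(t)$. Hence $D(t)\subseteq\bar D(t)$ and $\mathcal S(t)\subseteq\bar{\mathcal S}(t)$, so $I_t\in\bar{\mathcal S}(t)$. Finally, all multipliers equal $B_t$ with probability $q$, and then $I_t=\bar I_t$. ∎

**Proof of Lemma A.2.** Since $L_ep=0$ on the boundary of $e$, a pair $e\in\bar{\mathcal N}(t)$ cannot belong to $\bar{\mathcal U}(t)$. On $\mathcal E_t$ it therefore satisfies
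$$|\delta_e|\le2B_ts_e(t)\le2|V_e|B_t\max_{a\in\bar{\mathcal V}(t)}w_a(t).\tag{8}$$

Let $k\in\bar{\mathcal P}(t)$, and choose $i^\star\in\mathcal P$ with $p^\star\in\mathcal C_{i^\star}$. The region $\bar D(t)$ is convex and relatively open, so it meets the interiors of $\mathcal C_k$ and $\mathcal C_{i^\star}$. Join these interiors by a segment in $\bar D(t)$ that avoids every intersection $Q$ of two Pareto cells with $\dim Q\le M-3$. To do so, choose one endpoint $p$ outside all such $Q$. Then choose the other outside the affine hulls of the sets $Q\cup\{p\}$, which have dimension at most $M-2$.

The closed Pareto cells cover the segment. There is thus a chain of distinct cells from $\mathcal C_k$ to $\mathcal C_{i^\star}$ in which consecutive cells share a point of the segment. Distinct cells meet in dimension at most $M-2$, so by the choice of segment consecutive cells form pairs in $\bar{\mathcal N}(t)$. A path from $k$ to an optimal action therefore exists in $\bar{\mathcal N}(t)$. Summing (8) along a shortest one proves the claim for $k$.

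Any remaining $k$ lies outside $\mathcal P$ and belongs to $N_e^+$ for some $e=\{i,j\}\in\bar{\mathcal N}(t)$. We show that $L_k$ is a convex combination of $L_i$ and $L_j$, a fact due to Bartók et al. (2014, Lemma 11). The boundary of $e$ spans a hyperplane of $\mathbb R^M$ on which both $L_k-L_i$ and $L_j-L_i\ne0$ vanish. Hence $L_k=(1-\mu)L_i+\mu L_j$ for some $\mu$. Evaluating at a point of $\mathcal C_i\setminus\mathcal C_j$ gives $\mu\ge0$, and symmetrically $\mu\le1$. So $\delta_k\le\max(\delta_i,\delta_j)$, which suffices because $i,j\in\bar{\mathcal P}(t)$ and $g_k=g$. ∎

**Proof of Lemma A.3.** We use the standard peeling argument (see Bubeck, 2010). Let $Y_n$ be the partial sums of independent centered variables, each confined to an interval of length $2b$. Hoeffding's (1963) maximal inequality states that
$$\mathbb P\Big(\max_{n\le m}|Y_n|>x\Big)\le2\exp\big(-x^2/(2mb^2)\big).$$
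For $a\in V_e$ with $b=\|v_{ea}\|_\infty>0$, apply it to $Y_n=n\,v_{ea}^\top(\hat\pi_{a,n}-S_ap^\star)$, where $\hat\pi_{a,n}$ uses the first $n$ observations of $a$.

If $\mathcal E_t$ fails, then $|Y_n|>bB_t\sqrt n$ for some such $e,a$ and some $n\le t$. Fix $\gamma>1$. On each block $\gamma^r\le n<\gamma^{r+1}$, this has probability at most $2\exp(-B_t^2/(2\gamma))$. Hence
$$\mathbb P(\mathcal E_t^c)\le2\Big(\sum_e|V_e|\Big)(1+\log_\gamma t)\,t^{-\alpha/(2\gamma)}.$$
Taking $\gamma=\alpha$ gives the first claim. For $\alpha>2$, taking $\gamma=\sqrt{\alpha/2}$ gives a convergent series. ∎

## B. Regret analysis of RandCBPside$^\star$

We now condition on $x_t$ as well as the past, replace $p^\star$ by $\theta x_t$, and set $q=\varepsilon^N$. The event $\mathcal E_t$ uses the contextual thresholds with all multipliers equal to $B_t$. Lemma A.1 holds with the same proof.

We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemmas 10–11), for regressors of norm at most $E$ with regularized Gram matrix $G$.

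- With conditionally $\frac12$-subgaussian noise, the ridge estimate of $\vartheta$ from the rounds before $t$ satisfies, with probability at least $1-t^{-2}$,
$$\|\hat\vartheta-\vartheta\|_G\le\tfrac12\sqrt{d\log(1+tE^2/\lambda)+4\log t}+\sqrt\lambda\,\|\vartheta\|_2.$$
- Over at most $T$ regressors, each measured in the Gram matrix of its predecessors, $\sum\min(1,\|x\|_{G^{-1}}^2)\le2d\log(1+TE^2/\lambda)$.

Apply the first result to each row of each $S_a\theta$. Its right side is at most $B_t$ beyond a time independent of $d$. From then on, with probability at least $1-NMt^{-2}$, all actions satisfy $\|\hat\pi_a-S_a\theta x_t\|_2\le\sqrt{\sigma_a}B_ty_a(t)$. This implies $\mathcal E_t$, so $F_T=O(1)$.

With $u_a(t)=\min(1,y_a(t))$, the second result gives
$$\sum_tu_{I_t}(t)^2\le\Lambda:=2Nd\log(1+TE^2/\lambda).$$

Since $\|v_{ea}\|_2\le\sqrt M\,W_a$, the proof of Lemma A.2 bounds the same gaps by
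$$2N^2\sqrt M\max_{a\in\bar{\mathcal V}(t)}W_a\sigma_a(B_t+\sigma_a)y_a(t).$$
Argue as for (6), using also that gaps are at most $1$. On $\mathcal E_t$, whenever $I_t\in\bar{\mathcal P}(t)\cup\bar N^+(t)$, we obtain for a game constant $C$
$$\delta_{I_t}(x_t)\le CB_t\big(u_{\bar I_t}(t)+f(t)^{-1/2}\big).$$
By (5) and Cauchy–Schwarz, the first term contributes at most $CB_T\sqrt{T\Lambda}/q=O(d\sqrt T\log T)$. On easy games the second term is absent and every round with $\mathcal E_t$ is covered, which proves the first bound.

On hard games the second term sums to $O(\sqrt d\,T^{2/3}\log^{1/3}T)$. The remaining rounds play underplayed actions, and we count them with the potential (cf. Gales et al., 2022). Each has $u_{I_t}(t)^2\ge1/(1+W^{2/3}f(T))$. There are thus at most $(1+W^{2/3}f(T))\Lambda=O(dT^{2/3}\log^{4/3}T)$ of them. ∎

## C. Analysis of the counterexamples

In AT, take $p^\star=(\frac{1+\delta}2,\frac{1-\delta}2)$ with $0<\delta<1$, so that action 1 has gap $\delta$. After $n$ plays of action 2, the estimate is the mean $\bar X_n$ of $n$ i.i.d. signs with expectation $\delta$. By steps 1–4,
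$$\bar X_n<-\max(Z_{et},0)/\sqrt n\quad\Longrightarrow\quad\mathcal S(t)=\{1\}.\tag{9}$$

**Proof of (a).** Fix $x\in(0,1]$ and let $m=\lfloor\alpha x^{-2}\log T\rfloor+1$. If $\bar X_m\le-x$, then (9) prevents an $(m+1)$-th play of action 2 up to round $T$. By Cramér's theorem, this event has probability $e^{-m(\kappa+o(1))}$, where $\kappa=\mathrm{kl}(\frac{1-x}2,\frac{1+\delta}2)$ is the Bernoulli relative entropy. Hence
$$\mathbb E[R_T]\ge\delta(T-m)e^{-m(\kappa+o(1))}=T^{1-\alpha\kappa/x^2-o(1)}.$$
Letting $\delta\to0$ and then $x\to0$ gives $\kappa/x^2\to1/2$. The exponent can thus be made positive whenever $\alpha<2$. For the value $\alpha=1.01$ used in the original experiments, the choice $x=1$, $\delta=0.1$ already gives $0.1(T-m)\,0.45^m=\Omega(T^{0.19})$. ∎

**Proof of (b).** At every round, $Z_{et}=A\le0$ with probability at least $r=(1-\varepsilon)e^{-A^2/2\sigma^2}/K>0$. We may assume that action 2 is almost surely played infinitely often, since otherwise $\mathbb E[R_T]\to\infty$. Applying (9) at the first round with $n_2=n$, for each $n$, gives
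$$\lim_{T\to\infty}\mathbb E[R_T]\ge\delta r\sum_{n\ge1}\mathbb P(\bar X_n<0).$$
A standard normal variable is below $-1$ with probability above $0.15$. For small $\delta$, the Berry–Esseen theorem therefore gives $\mathbb P(\bar X_n<0)\ge1/10$ whenever $\delta^{-2}/2\le n\le\delta^{-2}$. The limit is then at least $r/(30\delta)$, which is unbounded as $\delta\to0$. ∎

**Proof of (c).** With probability $1/4$, the first revealed outcome gives the estimate the wrong sign. Independently, all multipliers up to round $T$ are zero with probability at least $(1-2/T)^T\ge1/16$. On both events, every round after initialization plays an uninformative action of gap $1/2$. ∎

**Proof of (d).** Use contexts $x=(1,z,0,\dots,0)$, and choose $\theta$ so that $\theta x=(\frac12,\frac12)$ for all $z$. Action 1 has gap $1/2$ and is the only action with $W_a>0$, and $\eta_1=1$. Since $\delta_e=0$, on $\mathcal E_t$ we have $\bar I_t=1$ whenever action 1 is underplayed.

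Let $m=\lfloor\frac12\log_{16}T\rfloor$ and $\ell=\lfloor T/(2m)\rfloor$. Take $z=0$ until the last $m\ell$ rounds. Divide those rounds into $m$ phases of length $\ell$, with $z=4^{j-m}$ in phase $j$.

Let $\nu_j$ count the plays of action 1 in phase $j$. This action is played only when underplayed, and $n$ plays at a context make its pseudo-count at least $n$. Hence $\nu_j\le f(T)+1$.

Cauchy–Schwarz gives $z^2\le(G_1)_{22}\|x\|^2_{G_1^{-1}}$. After $n$ plays in phase $j$, the pseudo-count is therefore at most
$$(G_1)_{22}/z^2\le\lambda\sqrt T+\frac{f(T)+1}{15}+n.$$
For large $T$, we have $f(t)\ge0.6f(T)$ throughout the phases. So action 1 stays underplayed as long as $n\le f(T)/2$. Lemma A.1 then yields
$$f(T)+1\ge\mathbb E[\nu_j]\ge q\big(\ell\,\mathbb P(\nu_j\le f(T)/2)-F_T\big).$$
Since $F_T=O(1)$ and $f(T)=o(\ell)$, this probability tends to zero uniformly in $j$. Thus
$$\mathbb E[R_T]\ge(1-o(1))\,mf(T)/4=\Omega(T^{2/3}\log^{4/3}T).\qquad∎$$
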